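\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\DeclareMathOperator*{\argmin}{\arg\!\min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Xh}{\hat{\mathcal X}}
\newcommand{\lmax}{\lambda_{max}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp Laws for Critical Slowing Down\\ in Rate-Distortion Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Arimoto-Blahut algorithm is slow near those values of the trade-off parameter $\beta$ at which the support of a rate-distortion solution changes. Agmon, Benger, Ordentlich and Tishby estimated the number of iterations needed for accuracy $\eps$, for a fixed $\beta$, a solution of full support, and a random start close to it. We show that their formula holds exactly for any support and almost every start in the simplex. We then let $\beta$ approach a critical value jointly with $\eps\to0$, and obtain laws valid from every interior start. If the transition involves one representor, we determine the number of iterations up to a factor $1+o(1)$, on both of its sides. If it involves several, then under two nondegeneracy conditions the peak of this number over $\beta$ has order $\eps^{-1}$, $\eps^{-1}\log\log\eps^{-1}$ or $\eps^{-1}\log\eps^{-1}$. We give an explicit criterion for each case, and show that all three occur.
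\end{abstract}

\section{Introduction}

Consider a source $X\sim\mu$ on a finite alphabet $\mathcal X$, a finite set $\Xh$ of representors, and a finite distortion measure $d$. The rate-distortion (RD) curve is traced by minimizing the Lagrangian $I(X;\hat X)+\beta\,\mathbb E[d(X,\hat X)]$ over test channels, as $\beta>0$ varies~\cite{berger}. The standard tool is the Arimoto-Blahut (AB) algorithm~\cite{arimoto,blahut}, whose iterates $p_0,p_1,\dots$ converge to the optimal distribution $p_\beta$ of $\hat X$. We study its convergence time in the $L^1$ norm,
\begin{equation}
 k_\beta(p_0,\eps):=\min\{k:\|p_k-p_\beta\|<\eps\}.
\end{equation}

The support of $p_\beta$ changes at certain \emph{critical} values $\beta_c$. Agmon, Benger, Ordentlich and Tishby~\cite{ABOT} showed that the algorithm slows down near these \emph{topological transitions}. Their main result~\cite[Theorem 5]{ABOT} concerns the relation
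\begin{equation}\label{eq:limit}
 \lim_{\eps\to0^+}\frac{k_\beta(p_0,\eps)}{-\log\eps}=\frac1{-\log\lmax},
\end{equation}
where $\lmax$ is the largest eigenvalue of the Jacobian of one iteration at $p_\beta$. It assumes that $p_\beta$ has full support and that $p_0$ is uniform in a ball around $p_\beta$. It states that \eqref{eq:limit} then holds within any prescribed error, with probability tending to $1$ as the ball shrinks.

This leaves two questions. The first is what happens from an ordinary starting point, and for solutions on the boundary of the simplex, which are present at every transition. The second concerns the order of limits. In \eqref{eq:limit}, $\eps$ vanishes before $\beta$ approaches $\beta_c$. When an RD curve is computed, $\eps$ is fixed and $\beta$ passes through $\beta_c$. The running time then has a finite peak, whose height and shape are not given by \eqref{eq:limit}.

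In this work we address both questions. We prove \eqref{eq:limit} with no error term, for any support and almost every $p_0$ (Theorem~\ref{thm:fixed}). Near a transition of one representor we give an asymptotically exact formula for $k_\beta$, with no relation imposed between $\eps$ and $\beta-\beta_c$ (Theorem~\ref{thm:simple}). Transitions of several representors show a new effect: the algorithm may first suppress a representor that the solution needs, and then spend most of its time restoring it. We bound this delay uniformly in $\beta$ (Theorem~\ref{thm:uniform}), and show that the peak at a nondegenerate transition has one of exactly three orders (Theorem~\ref{thm:three}).

\section{Related Work}

Convergence of the algorithm goes back to~\cite{arimoto,blahut,csiszar}, and Boukris~\cite{boukris} bounded the excess Lagrangian after $k$ steps by $O(1/k)$, uniformly in $\beta$. Hayashi~\cite{hayashi} studies convergence rates in a Bregman divergence framework. Wang~\cite{wang} gives global exponential upper bounds in terms of the spectral gap, for a nondegenerate solution of full support. These bounds deteriorate as the gap closes. Agmon~\cite{agmon} studies the types of RD bifurcations and their detection through Jacobians.

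The closest analysis at a degenerate solution is that of Nakagawa et al.~\cite{nakagawa1,nakagawa2}, for the capacity of a fixed channel. They divide the letters into three types and find the spectrum of the Jacobian; Section~\ref{sec:critical} uses the RD counterpart of this division. They also obtain $1/k$ asymptotics for a second-order truncation of the iteration, under sign and dominance conditions. One of these corresponds to $u_j>0$ for all $j\in C$ in our notation, which excludes the logarithmic effects found here. Rates of Bregman methods at a fixed boundary solution are studied in~\cite{azizian}.

Laws that are joint in time and in a parameter are known for other iterations. Corral, Sardany\'es and Alsed\`a~\cite{corral} derive one for bifurcations of one-dimensional maps, and the profile in Theorem~\ref{thm:simple} is their transcritical scaling function. Holmes~\cite{holmes} establishes transition laws for the Tyler and Sinkhorn iterations. Berthier~\cite{berthier1,berthier2} relates the logarithmic activation times of Lotka-Volterra flows to complementarity problems. There the delays come from a vanishing initialization, while here the start is fixed and the iteration itself creates the small masses. Our proofs also adapt two classical tools, invariant cones~\cite{katok} and the non-expansiveness of monotone flows~\cite{brezis}.

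\section{Critical Points and the Spectrum of the Iteration}\label{sec:critical}

Let $m=|\Xh|\ge2$, let $\Delta$ be the simplex on $\Xh$ and $\Delta^\circ$ its interior, and assume $\mu(x)>0$ for all $x$. Put $K_{xj}=e^{-\beta d(x,j)}$, $Z_x(p)=(Kp)_x$, and
\begin{equation*}
 f_\beta(p)=-\sum_x\mu(x)\log Z_x(p),\quad
 c_j(p)=\sum_x\frac{\mu(x)K_{xj}}{Z_x(p)}.
\end{equation*}
One iteration is the map $AB$ given by
\begin{equation}\label{eq:AB}
 p_{k+1}(j)=p_k(j)\,c_j(p_k).
\end{equation}
The solution $p_\beta$ minimizes $f_\beta$ on $\Delta$. It is characterized by $c^\beta_j:=c_j(p_\beta)\le1$ for all $j$, with equality on its support~\cite{berger,blahut}. As in~\cite{ABOT}, we assume that $p_\beta$ is unique for the values of $\beta$ considered. By compactness it is then continuous in $\beta$. We write
\begin{equation*}
 \delta_k=p_k-p_\beta,\qquad g_k=f_\beta(p_k)-f_\beta(p_\beta).
\end{equation*}
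The excess Lagrangian of the test channel computed from $p_k$ lies between $g_{k+1}$ and $g_k$.

\begin{definition}
Partition $\Xh$ into $S=\supp p_\beta$, the \emph{marginal} representors $C=\{j\notin S:c_j^\beta=1\}$, and $N=\{j:c_j^\beta<1\}$. Let $E=S\cup C$. We call $\beta$ \emph{regular} if the columns of $K$ indexed by $E$ are linearly independent.
\end{definition}

If $C$ is empty, the support is locally constant by continuity. Every critical value therefore has a marginal representor.

The Hessian of $f_\beta$ and the Jacobian of $AB$ at $p_\beta$ are
\begin{align}
 H_{ij}&=\sum_x\mu(x)\frac{K_{xi}K_{xj}}{Z_x(p_\beta)^2},\nonumber\\
 J&=\diag(c^\beta)-\diag(p_\beta)H.\label{eq:J}
\end{align}
Regularity means that $H_{EE}$ is positive definite. Let $\lambda_0$ be the smallest eigenvalue of $\diag(p_\beta|_S)H_{SS}$. We have the following facts (see Appendix~\ref{app:basic}).

\begin{lemma}\label{lem:spectrum}
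(i) $H_{SS}$ is positive definite, and $\beta$ is regular whenever $|C|\le1$.

(ii) The subspace $\mathbb R^S$ is invariant under $J$, which is diagonalizable there with eigenvalues in $[0,1)$. The remaining eigenvalues are $c_j^\beta$, $j\notin S$. Thus the largest one is
\begin{equation}\label{eq:lmax}
 \lmax=\max\Big\{1-\lambda_0,\ \max_{j\notin S}c_j^\beta\Big\}.
\end{equation}

(iii) $AB$ is a local diffeomorphism of $\Delta^\circ$.
\end{lemma}

The expression for the Jacobian in~\cite{ABOT} amounts to setting every $c_j^\beta$ to $1$. This is exact for full support, but in general it misses the eigenvalues $c_j^\beta<1$. Since $J$ is continuous in $\beta$, the gap $\gamma:=1-\lmax$ vanishes as $\beta_c$ is approached from \emph{either} side. This accounts for slowing down on the side of the smaller support, which was observed in~\cite[Fig.~1]{ABOT} and left unexplained.

When we work near a point $\beta_c$, the sets $S,C,N,E$ refer to $\beta_c$, the symbols $\bar p,\bar H,\bar J$ denote the values of $p_\beta,H,J$ there, and
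\begin{equation*}
 h:=|\beta-\beta_c|.
\end{equation*}
Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may then depend on $\mu,d,\beta_c,p_0$, but not on $k$, $\eps$ or $\beta$. If $\beta_c$ is regular and $C\ne\emptyset$, define
\begin{equation}\label{eq:QP}
 u:=\argmin_{v:\ v_N=0,\ v_C\ge0}\Big\{\tfrac12v^\intercal\bar Hv-\sum_{j\in C}v_j\Big\}.
\end{equation}
The optimality conditions are $(\bar Hu)_j=0$ on $S$ and $(\bar Hu)_j\ge1$ on $C$, with equality where $u_j>0$. The minimum is negative, so $u_j>0$ for some $j\in C$.

\section{Slowing Down from Almost Every Start}

For a linear iteration, the rate $\lmax$ is attained from every start outside a proper subspace. The next theorem, proven in Appendix~\ref{app:fixed}, shows that the exceptional set of the AB algorithm is equally thin in the whole simplex.

\begin{theorem}\label{thm:fixed}
Fix $\beta$, with no assumption on $\supp p_\beta$. There is a relatively closed set $\mathcal W\subset\Delta^\circ$, of Hausdorff dimension at most $m-2$, such that \eqref{eq:limit} holds for every $p_0\in\Delta^\circ\setminus\mathcal W$. The limit is $+\infty$ if $\lmax=1$.

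If $\lmax=c_j^\beta$ for some $j\notin S$, then $\mathcal W$ is empty. Otherwise, and in particular for full support, each $p_0\in\Delta^\circ\setminus\mathcal W$ satisfies
\begin{equation}\label{eq:O1}
 k_\beta(p_0,\eps)=\frac{\log\eps}{\log\lmax}+O_{\beta,p_0}(1)\qquad(\eps\to0).
\end{equation}
\end{theorem}

Since $\Delta$ has dimension $m-1$, the probability in~\cite[Theorem 5]{ABOT} equals $1$ for a ball of any radius, even when no error is allowed. The remainder in \eqref{eq:O1} is not uniform in $\beta$, however, and near $\beta_c$ it can be as large as the main term.

\section{Slowing Down Near a Simple Transition}

Suppose that there is a single marginal representor $j$ at $\beta_c$. Then $\beta_c$ is regular, and $u_E=\bar H_{EE}^{-1}\mathbf e_j$. Informally, the fast modes die out and leave $\delta_k\approx\sigma_ku$, where $\sigma_{k+1}\approx\lmax\sigma_k-\sigma_k^2$. To this order the recursion is affine in $1/\sigma_k$, and its solution forgets the initial value. Appendix~\ref{app:simple} makes this precise.

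\begin{theorem}\label{thm:simple}
Let $|C|=1$ at $\beta_c$, and let $p_0\in\Delta^\circ$ be arbitrary. As $k\to\infty$ and $\beta\to\beta_c$, at any relative speed,
\begin{equation}\label{eq:profile}
 p_k-p_\beta=\frac{u+o(1)}{\sum_{i=0}^{k-1}\lmax^{-i}}.
\end{equation}
As $\eps\to0$ and $\beta\to\beta_c$, at any relative speed,
\begin{equation}\label{eq:law}
 k_\beta(p_0,\eps)=\frac{\log\big(1+(1+o(1))\,\|u\|\,\gamma/\eps\big)}{-\log\lmax}.
\end{equation}
Here $\lmax$ and $\gamma$ are evaluated at $\beta$. For $\gamma=0$ the right side of \eqref{eq:law} is read as $(1+o(1))\|u\|/\eps$.
\end{theorem}

The law is the same on both sides of the transition and for all starting points. For a fixed $\beta$ close enough to $\beta_c$ it gives back \eqref{eq:limit}. If $\gamma=\eps^s$ with $0<s<1$, the true count is only a fraction $1-s+o(1)$ of the one suggested by \eqref{eq:limit}. For $\gamma=o(\eps)$ the count saturates at $\|u\|/\eps$. For example, a Bernoulli$(\nu)$ source with $\nu<\frac12$ and Hamming distortion has $\beta_c=\log\frac{1-\nu}\nu$ and $\|u\|=2\nu(1-\nu)/(1-2\nu)^2$.

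\section{Transitions of Several Representors}

When $|C|\ge2$ the marginal representors compete. We first describe the effect informally. For $k\ll1/h$ the iteration behaves as it does at $\beta_c$, where $\log p_k(j)$ changes by about $-(\bar H\delta_k)_j$ per step. With $\delta_k\approx u/k$, a marginal representor decays like $k^{-(\bar Hu)_j}$. If $(\bar Hu)_j>1$, its mass at time $1/h$ is far below $h$. Yet $p_\beta(j)$ may be of order $h$, and the mass can only grow back at a rate $O(h)$. This takes about $h^{-1}\log h^{-1}$ steps.

Our first result (see Appendix~\ref{app:uniform}) is that no more than one logarithm is ever lost, however many representors compete.

\begin{theorem}\label{thm:uniform}
Let $\mathcal I$ be a compact interval of regular values of $\beta$, which may contain critical ones, and let $p_0\in\Delta^\circ$. There is $M$ such that for all $\beta\in\mathcal I$ and $k\ge2$,
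\begin{equation}\label{eq:uniform}
 \|p_k-p_\beta\|\le M\frac{\log k}k,\qquad g_k\le M\frac{\log^2k}{k^2}.
\end{equation}
\end{theorem}

On such intervals this improves the classical uniform bound $g_k=O(1/k)$, which yields only $\|\delta_k\|=O(k^{-1/2})$.

To determine when the logarithm appears, fix one side of a regular $\beta_c$ with $C\neq\emptyset$. We call that side \emph{transversal} if the gap opens linearly there, $\gamma\gtrsim h$. For each $j$, the disjoint open conditions $p_\beta(j)>0$ and $c_j^\beta<1$ then cover a one-sided neighborhood of $\beta_c$. The support in that neighborhood is therefore a fixed set $S\cup C_+$, with $C_+\subset C$. For $j\in C$ and large $t$ define
\begin{equation}\label{eq:Lambda}
 \Lambda_j(t)=\begin{cases}
 1&\text{if }u_j>0,\\
 \log\log t&\text{if }u_j=0\text{ and }(\bar Hu)_j=1,\\
 \log t&\text{if }(\bar Hu)_j>1.
 \end{cases}
\end{equation}
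Let $\Lambda=\max_{j\in C_+}\Lambda_j$, with $\Lambda=1$ if $C_+$ is empty.

\begin{theorem}\label{thm:three}
Let $\beta_c$ be regular with $C\ne\emptyset$, and let $\beta$ range over a transversal side, including $\beta_c$. For every $p_0\in\Delta^\circ$ there are $M,h_0,\eps_0>0$ such that for $h\le h_0$ and $0<\eps\le\eps_0$,
\begin{equation}\label{eq:regimes}
 k_\beta(p_0,\eps)\asymp\begin{cases}
 1/\eps&\text{if }h\le\eps/M,\\[2pt]
 \dfrac{\Lambda(1/h)+\log(h/\eps)}h&\text{if }h\ge M\eps,
 \end{cases}
\end{equation}
and
\begin{equation}\label{eq:peak}
 \sup_{0\le h\le h_0}k_\beta(p_0,\eps)\asymp\frac{\Lambda(1/\eps)}\eps.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:three}. When $\Lambda$ is unbounded, the critical problem is not the hardest one: a problem at distance of order $\eps$ from it is slower by an unbounded factor.

All three cases occur in one small family (see Appendix~\ref{app:example}). Let $X=(x_1,x_2)$ be uniform on $\{\pm1\}^2$, let $\Xh=\{0,1,2\}$, and put $d(x,j)=\log\frac94-\log\kappa_j(x)$, where
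\begin{equation}\label{eq:example}
 \kappa_0=1,\quad\kappa_1=1+\alpha x_1,\quad\kappa_2=(1+\tfrac{x_1}2)(1+\tfrac{x_2}2).
\end{equation}

\begin{proposition}\label{prop:example}
For $\alpha$ close enough to $\frac12$, the value $\beta_c=1$ is regular and its right side is transversal, with solutions of full support. There $\Lambda(t)$ equals $1$ if $\alpha>\frac12$, $\log\log t$ if $\alpha=\frac12$, and $\log t$ if $\alpha<\frac12$. In the last case both bounds in \eqref{eq:uniform} are attained up to constants by the supremum over $\beta\in[1,1+h_0]$, for every $p_0\in\Delta^\circ$ and all large $k$.
\end{proposition}

\section{Discussion}

The spectral gap determines the convergence rate at a fixed $\beta$. Near a simple transition, one more number, $\|u\|$, gives the whole peak. When several representors become marginal together, the gap does not even determine the order of the running time. In \eqref{eq:example} it has order $h$ in all three cases, and the extra time comes from the first $1/h$ steps, which push a needed representor too far down.

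Our constants depend on the problem and on the fixed start $p_0$. Warm starts that vary with $\beta$, such as the reverse annealing of~\cite{ABOT}, are therefore not covered by the joint laws. Neither are transitions at which the solution is not unique, or the information bottleneck iteration, whose objective is not convex. At regular transitions that are not transversal Theorem~\ref{thm:uniform} still applies, but for $|C|\ge2$ we have not determined the exact order of the peak.

\appendices

\section{Basic Estimates}\label{app:basic}

Since $K$ has positive entries, $f_\beta$, $\log c_j$ and $AB$ are smooth in $(p,\beta)$ for $p$ in a neighborhood of $\Delta$ in $\mathbb R^m$. All Taylor remainders below are thus uniform on $\Delta$, and locally uniform in $\beta$. For a given $p$, write $\pi_x(j)=K_{xj}p(j)/Z_x(p)$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:spectrum}]
(i) Suppose $Kv=0$, where $v\ne0$ is supported on $S$ and at most one $j\in C$. We may assume $v_j\ge0$. Then
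\begin{equation*}
 \sum_iv_i=\sum_ic_i^\beta v_i=\sum_x\mu(x)\frac{(Kv)_x}{Z_x(p_\beta)}=0.
\end{equation*}
So $p_\beta+tv$ is a second solution for small $t>0$, a contradiction.

(ii) By \eqref{eq:J}, row $j\notin S$ of $J$ is $c_j^\beta\mathbf e_j^\intercal$. Hence $J$ is block triangular, with $S$-block $I-PH_{SS}$, where $P=\diag(p_\beta|_S)$. The matrix $PH_{SS}$ is similar to the positive definite matrix $P^{1/2}H_{SS}P^{1/2}$. It is also column-stochastic, because $Hp_\beta=c^\beta$. So it is diagonalizable with eigenvalues in $(0,1]$. (This argument for the $S$-block is from~\cite{ABOT}.)

(iii) Differentiating \eqref{eq:AB} at $p\in\Delta^\circ$ gives
\begin{equation*}
 \nabla AB|_p\,\diag(p)=\sum_x\mu(x)\big(\diag(\pi_x)-\pi_x\pi_x^\intercal\big).
\end{equation*}
The quadratic form of the right side is an average of variances under distributions of full support, so its kernel consists of the constant vectors. Thus $\ker\nabla AB|_p=\mathbb Rp$, which meets the tangent space of $\Delta$ only at $0$.
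\end{IEEEproof}

Let $p_0\in\Delta^\circ$ and $D_k=D_{KL}(p_\beta\|p_k)$. We use the classical inequalities
\begin{equation}\label{eq:descent}
 g_{k+1}\le g_k,\qquad D_{k+1}\le D_k-g_k.
\end{equation}
Both follow from Jensen's inequality. With $\pi_x$ taken at $p_k$,
\begin{align*}
 g_k-g_{k+1}&=\sum_x\mu(x)\log\sum_j\pi_x(j)c_j(p_k)\\
 &\ge D_{KL}(p_{k+1}\|p_k)\ge0,\\
 D_k-D_{k+1}&=\sum_jp_\beta(j)\log c_j(p_k)\\
 &\ge\sum_{j,x}p_\beta(j)\frac{\mu(x)K_{xj}}{Z_x(p_\beta)}\log\frac{Z_x(p_\beta)}{Z_x(p_k)}=g_k.
\end{align*}
Consequently, for all $k,n\ge0$,
\begin{equation}\label{eq:sum}
 (n+1)\,g_{k+n}\le\sum_{i\ge k}g_i\le D_k\le\max_j\log\frac1{p_0(j)}.
\end{equation}

Next, $D_k=\sum_j\psi(p_\beta(j),p_k(j))$ for $\psi(s,t)=s\log\frac st-s+t$. From $\log y\le y-1$ we get $\psi(s,t)\le(s-t)^2/t$, and also $\psi(s,t)\le(s-t)\log\frac st$ when $t<s$. When $t\ge s$, clearly $\psi(s,t)\le t-s$. Hence
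\begin{equation}\label{eq:KL}
 D_k\le\|\delta_k\|\max\Big\{1,\max_{j\in\supp p_\beta}\log\frac{p_\beta(j)}{p_k(j)}\Big\}.
\end{equation}

\begin{lemma}\label{lem:near}
Let $\beta_c$ be regular. For small $h$ we have $S\subset\supp p_\beta\subset E$, and the following hold.

(a) For all $p\in\Delta$,
\begin{equation*}
 f_\beta(p)-f_\beta(p_\beta)\asymp\|p-p_\beta\|^2+\sum_j(1-c_j^\beta)p(j).
\end{equation*}

(b) $p_\beta,c^\beta,H,J$ differ by $O(h)$ from their values at $\beta_c$.

(c) $\sum_k\|\delta_k\|^2\lesssim1$, $\|\delta_k\|^2\lesssim1/(k+1)$, and $\|p_k|_N\|\lesssim e^{-ak}$ for a constant $a>0$.
\end{lemma}

\begin{IEEEproof}
By continuity, $p_\beta(j)\gtrsim1$ on $S$ and $1-c_j^\beta\gtrsim1$ on $N$. This gives the inclusions.

(a) Put $\delta=p-p_\beta$ and $y_x=Z_x(p)/Z_x(p_\beta)$. Since $\sum_x\mu(x)y_x=\sum_jc_j^\beta p(j)$, the left side equals
\begin{equation*}
 \sum_x\mu(x)(y_x-1-\log y_x)+\sum_j(1-c_j^\beta)p(j).
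\end{equation*}
As $y_x\asymp1$, the first sum is $\asymp\|K\delta\|^2\lesssim\|\delta\|^2$. The second is $\gtrsim\|p|_N\|\ge\|p|_N\|^2$. Regularity and continuity give $\|\delta\|\lesssim\|K\delta\|+\|p|_N\|$, and (a) follows.

(b) Put $\phi=f_{\beta_c}-f_\beta$. By (a) at $\beta_c$ and the optimality of $p_\beta$,
\begin{align*}
 \|p_\beta-\bar p\|^2&\lesssim f_{\beta_c}(p_\beta)-f_{\beta_c}(\bar p)\\
 &\le\phi(p_\beta)-\phi(\bar p)\lesssim h\|p_\beta-\bar p\|.
\end{align*}
The other quantities are smooth functions of $(p_\beta,\beta)$.

(c) The first two bounds follow from (a) and \eqref{eq:sum}. By the second, there is $a>0$ such that $c_j(p_k)\le e^{-a}$ for $j\in N$, from some index on that does not depend on $\beta$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\begin{IEEEproof}
Write $\theta=\lmax$. By \eqref{eq:sum} and uniqueness, $\delta_k\to0$. For \eqref{eq:limit} it suffices to show that $\|\delta_k\|^{1/k}\to\theta>0$. Indeed, no $\delta_k$ then vanishes, so $k=k_\beta(p_0,\eps)\to\infty$, and $\|\delta_k\|<\eps\le\|\delta_{k-1}\|$ gives $(\log\eps)/k\to\log\theta$.

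Suppose first that $\theta=c_j^\beta$ with $j\notin S$. Then $\|\delta_k\|\ge p_k(j)$ and $p_{k+1}(j)/p_k(j)\to\theta>0$. For any $\theta'>\theta$ there is a norm in which $J$ has operator norm below $\theta'$, so $\limsup\|\delta_k\|^{1/k}\le\theta'$. This proves the claim for every $p_0\in\Delta^\circ$.

Otherwise $\theta<1$ is a semisimple eigenvalue of $J$, by Lemma~\ref{lem:spectrum}(ii). It is positive, by \eqref{eq:lmax} if $S\ne\Xh$ and by Lemma~\ref{lem:spectrum}(iii) if $S=\Xh$. The coordinates of $AB\,p$ always sum to $1$, so the range of $J$ lies in $U=\{z:\sum_jz_j=0\}$. Split $U=U_1\oplus U_2$ into the $\theta$-eigenspace and its invariant complement, and write $z=z^{(1)}+z^{(2)}$. Note that $\dim U_2\le m-2$. Choose $\rho<\theta$ and a norm $|z|=\max\{|z^{(1)}|,|z^{(2)}|\}$ with $|Jz^{(2)}|\le\rho|z^{(2)}|$. Call $z$ \emph{slow} if $|z^{(1)}|>|z^{(2)}|$.

Take $\tau>0$ with $\rho+\tau<\theta-\tau$ and $\theta+\tau<1$. Let $B$ be the intersection of $\Delta^\circ$ with a small open $|\cdot|$-ball around $p_\beta$. For $p,p'\in B\cup\{p_\beta\}$, the differences $z=p-p'$ and $\tilde z=AB\,p-AB\,p'$ satisfy $|\tilde z-Jz|\le\tau|z|$. In particular $AB$ maps $B$ into itself. If $z$ is slow, then
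\begin{equation}\label{eq:slow}
 |\tilde z^{(1)}|\ge(\theta-\tau)|z|>(\rho+\tau)|z|\ge|\tilde z^{(2)}|,
\end{equation}
so $\tilde z$ is slow too. The last inequality holds for every $z$.

Let $\mathcal W$ be the set of $p_0\in\Delta^\circ$ for which there is no $k$ with $p_k\in B$ and $\delta_k$ slow. It is relatively closed and forward invariant. If $p_0\notin\mathcal W$, then $\delta_k$ is slow for all large $k$, whence
\begin{equation*}
 0<|\delta_{k+1}|=\theta|\delta_k|\big(1+O(|\delta_k|)\big).
\end{equation*}
Since $\sum_k|\delta_k|<\infty$, the ratio $|\delta_k|/\theta^k$ has a positive finite limit. This proves \eqref{eq:O1} and \eqref{eq:limit}.

If $p_0\in\mathcal W\cap B$, then $|\delta_{k+1}|=|\delta_{k+1}^{(2)}|\le(\rho+\tau)|\delta_k|$ for all $k$. Two such orbits are at distance $O((\rho+\tau)^k)$, so by \eqref{eq:slow} their initial difference is not slow. Thus $\mathcal W\cap B$ is a Lipschitz graph over a subset of $U_2$, and has dimension at most $m-2$. Every orbit enters $B$, so $\mathcal W\subset\bigcup_kAB^{-k}(\mathcal W\cap B)$. Preimages under a local diffeomorphism and countable unions preserve the dimension bound.
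\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:simple}}\label{app:simple}

We first show that the marginal coordinates control the whole error. Let $\beta_c$ be regular, with any $C\neq\emptyset$. Define $V:\mathbb R^C\to\mathbb R^m$ by
\begin{equation*}
 (Vy)_C=y,\quad(Vy)_S=-\bar H_{SS}^{-1}\bar H_{SC}\,y,\quad(Vy)_N=0.
\end{equation*}
Put $s_k=\|\delta_k|_C\|$ and $w_k=\delta_k-V(\delta_k|_C)$.

\begin{lemma}\label{lem:cone}
For every $\eta\in(0,1]$ there are $k_0,h_0>0$ such that for all $k\ge k_0$ and $h\le h_0$ we have $s_k>0$, $\|w_k\|\le\eta s_k$, and
\begin{equation*}
 s_{k+1}\ge\big(1-O(h+\|\delta_k\|)\big)s_k.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:J}, $\bar JV=V$ and $(\bar Jz)_C=z_C$. The subspace $\{w:w_C=0\}$ is thus invariant under $\bar J$, and by Lemma~\ref{lem:spectrum}(ii) the eigenvalues on it lie in $[0,1)$. Choose a norm $|\cdot|\ge\|\cdot\|$ on it with $|\bar Jw|\le\rho|w|$, where $\rho<1$. By Lemma~\ref{lem:near}(b),
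\begin{equation*}
 \delta_{k+1}=\bar J\delta_k+O\big((h+\|\delta_k\|)\|\delta_k\|\big).
\end{equation*}
So, with $\tau_k$ a fixed multiple of $h+\|\delta_k\|$,
\begin{equation}\label{eq:cone}
\begin{aligned}
 s_{k+1}&\ge s_k-\tau_k(s_k+|w_k|),\\
 |w_{k+1}|&\le\rho|w_k|+\tau_k(s_k+|w_k|).
\end{aligned}
\end{equation}

At $\beta=\beta_c$ we have $s_k=\sum_{j\in C}p_k(j)>0$, and $s_{k+1}/s_k\to1$ because $c_j(p_k)\to1$ on $C$. Hence
\begin{equation*}
 |w_{k+1}|/s_{k+1}\le(\rho+o(1))\,|w_k|/s_k+o(1),
\end{equation*}
and so $|w_k|/s_k\to0$.

By Lemma~\ref{lem:near}(c), choose $k_0,h_0$ with $\tau_k\le\eta(1-\rho)/4$ for $k\ge k_0$, $h\le h_0$. Increase $k_0$ so that $|w_{k_0}|<\eta s_{k_0}$ at $\beta_c$. By continuity this inequality holds for all $h\le h_0$, after decreasing $h_0$. Now if $k\ge k_0$, $s_k>0$ and $|w_k|\le\eta s_k$, then \eqref{eq:cone} gives $s_{k+1}\ge(1-2\tau_k)s_k>0$ and
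\begin{equation*}
 |w_{k+1}|\le(\rho\eta+2\tau_k)s_k\le\eta(1-2\tau_k)s_k\le\eta s_{k+1}.
\end{equation*}
The lemma follows by induction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:simple}]
Let $C=\{j\}$ and $\theta=\lmax$. Until further notice, limits are taken as $k\to\infty$ and $h\to0$ jointly. The vector $u$ spans the range of $V$, with $u_j>0$ and $(\bar Hu)_j=1$. The eigenvalue $1$ of $\bar J$ is simple, with left eigenvector $\mathbf e_j$. So for small $h$ the eigenvalue $\theta$ of $J$ is simple, and has a left eigenvector $\xi_\beta$ tending to $\xi_{\beta_c}=\mathbf e_j/u_j$. Put $\sigma_k=\xi_\beta^\intercal\delta_k$. By Lemmas~\ref{lem:near}(c) and~\ref{lem:cone}, $\sigma_k$ is eventually nonzero, $\sigma_k\to0$, and
\begin{equation}\label{eq:direction}
 \delta_k/\sigma_k\to u.
\end{equation}

Let $Q_\beta$ be the quadratic term of the Taylor expansion of $AB$ at $p_\beta$. Then $\sigma_{k+1}=\theta\sigma_k-b_k\sigma_k^2$, where
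\begin{equation*}
 b_k=-\xi_\beta^\intercal Q_\beta(\delta_k/\sigma_k)+O(|\sigma_k|).
\end{equation*}
Since $\bar p(j)=0$, \eqref{eq:AB} gives $Q_{\beta_c}(z)_j=-z_j(\bar Hz)_j$. Thus $b_k\to(\bar Hu)_j=1$, and
\begin{equation}\label{eq:reciprocal}
 \frac1{\sigma_{k+1}}-\frac1{\theta\sigma_k}=\frac{b_k}{\theta(\theta-b_k\sigma_k)}\to1.
\end{equation}

Let $T_k=\sum_{i<k}\theta^{-i}$, so that $T_{k+1}=T_k/\theta+1$, and put $y_k=1/\sigma_k-T_k$. Given $\eta>0$, \eqref{eq:reciprocal} provides $k_0,h_0$ with $|y_{k+1}-y_k/\theta|\le\eta$ for $k\ge k_0$, $h\le h_0$. Iterating, and using $\theta\le1$,
\begin{equation*}
 \frac{|y_k|}{T_k}\le\frac{|y_{k_0}|}{\theta^kT_k}+\eta.
\end{equation*}
Here $y_{k_0}$ stays bounded as $h\to0$, since $\sigma_{k_0}$ is continuous in $\beta$ and positive at $\beta_c$. Also $\theta^kT_k=\sum_{i=1}^k\theta^i\to\infty$. As $\eta$ is arbitrary, $\sigma_kT_k\to1$. Together with \eqref{eq:direction} this is \eqref{eq:profile}.

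Now let $\eps,h\to0$ and $k=k_\beta(p_0,\eps)$. For each fixed $i$, $\|\delta_i\|$ has a positive limit as $h\to0$, so $k\to\infty$. We have $\|\delta_k\|<\eps\le\|\delta_{k-1}\|$ and $T_k/T_{k-1}\to1$. Hence \eqref{eq:profile} gives $T_k=(1+o(1))\|u\|/\eps$. Finally $\theta^{-k}=1+\gamma T_k/\theta$, and $T_k=k$ if $\gamma=0$. This proves \eqref{eq:law}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

The main tool is that, in logarithmic coordinates, the iteration is non-expansive up to errors whose total is bounded uniformly in $\beta$. Let $\beta_c$ be regular and $h$ small. Vectors in $\mathbb R^E$ are extended by zero, and logarithms act coordinatewise. The \emph{defect} of a sequence of positive vectors $q_k\in\mathbb R^E$ is
\begin{equation}\label{eq:defect}
 r_k(j)=\log\frac{q_{k+1}(j)}{c_j^\beta\,q_k(j)}+\frac{\big(H(q_k-p_\beta)\big)_j}{c_j^\beta},\quad j\in E.
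\end{equation}

\begin{lemma}\label{lem:compare}
For every such sequence and all $k$,
\begin{multline*}
 \|\log p_k|_E-\log q_k\|\\
 \lesssim1+\|\log q_0\|+\sum_{i<k}\big(\|q_i-p_\beta\|^2+\|r_i\|\big),
\end{multline*}
with a constant that does not depend on the sequence.
\end{lemma}

\begin{IEEEproof}
Let $r_k'$ be the defect of the sequence $p_k|_E$. Since
\begin{equation*}
 \log c_j(p_k)=\log c_j^\beta-(H\delta_k)_j/c_j^\beta+O(\|\delta_k\|^2),
\end{equation*}
we have $\|r'_k\|\lesssim\|\delta_k\|^2+\|p_k|_N\|$. By Lemma~\ref{lem:near}(c), $\sum_k\|r_k'\|\lesssim1$.

Put $\Gamma=\diag(c^\beta|_E)$, $v_k=p_k|_E-q_k$, and $z_k=\Gamma(\log p_k|_E-\log q_k)$. Subtracting the two instances of \eqref{eq:defect},
\begin{equation*}
 z_{k+1}=z_k-H_{EE}v_k+\Gamma(r_k'-r_k).
\end{equation*}
Use the norm $|z|^2=z^\intercal H_{EE}^{-1}z$, which by regularity is equivalent to $\|\cdot\|$ uniformly in $\beta$. The logarithm is increasing, so $z_k^\intercal v_k\ge0$. Therefore
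\begin{align*}
 |z_k-H_{EE}v_k|^2&=|z_k|^2-2z_k^\intercal v_k+v_k^\intercal H_{EE}v_k\\
 &\le|z_k|^2+v_k^\intercal H_{EE}v_k.
\end{align*}
For $a,b,t\ge0$ we have $\sqrt{(a+b)^2+t}\le\sqrt{a^2+t}+b$. Induction then gives
\begin{equation*}
 |z_k|\le\Big(|z_0|^2+\sum_{i<k}v_i^\intercal H_{EE}v_i\Big)^{1/2}+\sum_{i<k}|\Gamma(r_i'-r_i)|.
\end{equation*}
To conclude, use $\|v_i\|\le\|\delta_i\|+\|q_i-p_\beta\|$, Lemma~\ref{lem:near}(c), and $\sqrt t\le1+t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:uniform}]
By compactness it suffices to work near one regular $\beta_c$. Fix $k\ge2$ and take
\begin{equation*}
 q_i(j)=\big(p_\beta(j)+1/k\big)(c_j^\beta)^i,\qquad j\in E.
\end{equation*}
For each $j$, either $c_j^\beta=1$ or $p_\beta(j)=0$. So $\|q_i-p_\beta\|\le m/k$, and by \eqref{eq:defect} also $\|r_i\|\lesssim1/k$. Lemma~\ref{lem:compare} gives $\|\log p_k|_E-\log q_k\|\lesssim\log k$. As $q_k\ge p_\beta$, \eqref{eq:KL} yields $D_k\lesssim\|\delta_k\|\log k$. By \eqref{eq:sum} and Lemma~\ref{lem:near}(a), there is a constant $M'$ with
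\begin{equation*}
 g_{2k}\le D_k/k\le M'\sqrt{g_k}\,(\log k)/k.
\end{equation*}
The numbers $a_k=k^2g_k/\log^2k$ thus satisfy $a_{2k}\le4M'\sqrt{a_k}$. Along the powers of $2$ they are at most $\max\{a_2,16M'^2\}$, and $a_2\lesssim1$. Monotonicity of $g_k$ extends the bound on $g_k$ to all $k$. Lemma~\ref{lem:near}(a) gives the bound on $\|\delta_k\|$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

We first find the mass of each marginal representor, up to a constant factor, during the first $O(1/h)$ steps.

\begin{lemma}\label{lem:mass}
Let $\beta_c$ be regular and $j\in C$. For small $h$ and all $k\ge0$,
\begin{equation}\label{eq:mass}
 \log\frac1{(k+1)p_k(j)}=\varphi_j(k)+O(1+kh),
\end{equation}
where $\varphi_j\ge0$ does not depend on $\beta$. If $u_j>0$ then $\varphi_j=0$. Otherwise $\varphi_j(k)\asymp\Lambda_j(k)$ for large $k$.
\end{lemma}

\begin{IEEEproof}
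We construct a sequence whose defect at $\beta_c$ is summable. All vectors and matrices are restricted to $E$.

Start from $S_1=S$ and $C_1=C$. While $C_n\ne\emptyset$, let $u^n$ minimize $\frac12v^\intercal\bar Hv-\sum_{j\in C_n}v_j$ over the vectors $v$ that are supported on $S_n\cup C_n$ and nonnegative on $C_n$. Thus $u^1=u$. We have $(\bar Hu^n)_j=0$ on $S_n$ and $(\bar Hu^n)_j\ge1$ on $C_n$, with equality where $u_j^n>0$. Set
\begin{align*}
 R_n&=\{j\in C_n:u^n_j>0\},\\
 F_n&=\{j\in C_n:(\bar Hu^n)_j>1\},
\end{align*}
and let $S_{n+1}=S_n\cup R_n$, $C_{n+1}=C_n\setminus(R_n\cup F_n)$. The minimum is negative, so $R_n\ne\emptyset$. The process therefore stops, and the sets $R_n,F_n$ partition $C$.

Let $\ell_1(t)=\log t$ and $\ell_{n+1}=\log\ell_n$. Then $\ell_n'=e^{-\ell_1-\dots-\ell_n}$ and $\ell_n''=O(t^{-2})$. For $t\ge t_0$, with $t_0$ a large constant, define $Y(t)=\sum_nu^n\ell_n(t)$ and
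\begin{equation*}
 \tilde q_j(t)=\begin{cases}
 \bar p(j)+Y_j'(t)&j\in S\cup\bigcup_nR_n,\\
 e^{-(\bar HY(t))_j}&j\in\bigcup_nF_n.
 \end{cases}
\end{equation*}
We claim that $\tilde q$ is positive and that $\Phi=\log\tilde q+\bar HY$ has bounded variation on $[t_0,\infty)$.

For $j\in S$ we have $(\bar HY)_j=0$, so $e^{\Phi_j}=\bar p(j)+\sum_nu_j^n\ell_n'$. For $j\in R_n$ we have $u_j^i=0$ when $i<n$, while $(\bar Hu^i)_j$ is $1$ for $i\le n$ and $0$ for $i>n$. Hence $e^{-(\bar HY)_j}=\ell_n'$, and
\begin{equation*}
 e^{\Phi_j}=u_j^n+\sum_{i>n}u_j^i\,\ell_i'/\ell_n'.
\end{equation*}
In both cases the right side is a positive constant plus finitely many monotone functions tending to $0$, which proves the claim for these $j$. For $j\in F_n$ we have $\Phi_j=0$.

For $j\in F_n$ we also have $Y_j=0$, and
\begin{equation*}
 (\bar HY)_j=\ell_1+\dots+\ell_{n-1}+\big((\bar Hu^n)_j+o(1)\big)\ell_n.
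\end{equation*}
So $\tilde q_j\le\ell_n'e^{-a\ell_n}$ for some $a>0$, and this bound is decreasing and integrable. It follows that $\|\tilde q-\bar p-Y'\|$ is summable along $t=t_0+k$, and that $\|\tilde q-\bar p\|\lesssim1/t$.

Put $q_k=\tilde q(t_0+k)$. At $\beta_c$ all $c_j^\beta$ with $j\in E$ equal $1$, so the defect there is
\begin{multline*}
 \Phi(t+1)-\Phi(t)-\bar H\big(Y(t+1)-Y(t)-Y'(t)\big)\\
 +\bar H\big(\tilde q(t)-\bar p-Y'(t)\big),\qquad t=t_0+k.
\end{multline*}
The increments of $\Phi$ and the last term are absolutely summable, and the middle term is $O(t^{-2})$. By Lemma~\ref{lem:near}(b), passing from $\beta_c$ to $\beta$ changes each defect by $O(h)$, and $\|q_k-p_\beta\|^2\lesssim(k+1)^{-2}+h^2$. Since $\Phi$ is bounded, Lemma~\ref{lem:compare} gives
\begin{equation*}
 -\log p_k(j)=(\bar HY(t_0+k))_j+O(1+kh).
\end{equation*}
This is \eqref{eq:mass}, with $\varphi_j(k)$ the value of $(\bar HY)_j-\ell_1$ at $t_0+k$. That function is $0$ for $j\in R_1$. It is asymptotic to $((\bar Hu)_j-1)\ell_1$ for $j\in F_1$, and to $(\bar Hu^2)_j\,\ell_2$ for $j\in C_2$. Both coefficients are positive, so $\varphi_j\ge0$ once $t_0$ is large. The sets $R_1,C_2,F_1$ are the three cases of \eqref{eq:Lambda}.
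\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:three}]
We use Lemma~\ref{lem:cone} with $\eta=1$, and take $h$ small throughout. In Steps 1 and 2 the case $h=0$ is included by reading $k_1=k_2=\infty$.

\emph{Step 1: an upper bound on the error.} Let $k_1=\lceil1/h\rceil$. For $1\le k\le k_1$ and $j\in C$, Lemma~\ref{lem:mass} gives $p_k(j)\lesssim1/k$. Also $p_\beta(j)\lesssim h\lesssim1/k$. So $s_k\lesssim1/k$, and $\|\delta_k\|\lesssim1/k$ by Lemma~\ref{lem:cone} (trivially so for $k<k_0$).

Consider the terms $(1-c_j^\beta)p_{k_1}(j)$. They vanish on $S$, are $O(h^2)$ on $C$, and are $O(e^{-a/h})$ on $N$. Hence $g_{k_1}\lesssim h^2$ by Lemma~\ref{lem:near}(a). Since $g_k$ is non-increasing, $\|\delta_k\|\lesssim h$ for $k\ge k_1$. Altogether,
\begin{equation}\label{eq:upper}
 \|\delta_k\|\lesssim1/k+h\qquad(k\ge1).
\end{equation}

\emph{Step 2: a lower bound on the error.} Pick $j\in C$ with $u_j>0$. For $k\le k_1$, Lemma~\ref{lem:mass} gives $p_k(j)\gtrsim1/(k+1)$, while $p_\beta(j)\lesssim h$. So for a small constant $b>0$ we have $s_k\gtrsim1/(k+1)$ whenever $k\le k_2:=\lfloor b/h\rfloor$. For $k\ge k_2$, Lemma~\ref{lem:cone} and \eqref{eq:upper} give $s_{k+1}\ge(1-O(h))s_k$. Hence there are constants $a_1,M_1>0$ with
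\begin{equation}\label{eq:lower}
 \|\delta_k\|\ge a_1\Big(\frac1{k+1}+h\Big)e^{-M_1hk}\qquad(k\ge0).
\end{equation}

\emph{Step 3: the time to recover.} Let $h>0$, and write $\Lambda$ for $\Lambda(1/h)$. As $H_{EE}$ is uniformly positive definite, $\lambda_0\asymp\min_{j\in\supp p_\beta}p_\beta(j)$. By \eqref{eq:lmax} and transversality, there is $a_0>0$ such that $p_\beta(j)\ge a_0h$ on $\supp p_\beta$, and $1-c_j^\beta\ge a_0h$ off it.

If $\|\delta_k\|\ge a_0h/2$, then $g_k\gtrsim h^2$. Otherwise $p_k(j)\ge a_0h/2$ on $\supp p_\beta$. Using $\psi(s,t)\le(s-t)^2/t$ there, and $\psi(0,t)=t$ elsewhere,
\begin{equation*}
 D_k\le\frac{2\|\delta_k\|^2+\sum_j(1-c_j^\beta)p_k(j)}{a_0h}\lesssim\frac{g_k}h.
\end{equation*}
In both cases \eqref{eq:descent} gives, for a constant $a_2>0$,
\begin{equation}\label{eq:drop}
 D_{k+1}\le D_k-a_2h\min\{h,D_k\}.
\end{equation}

At time $k_1$, $\log(p_\beta(j)/p_{k_1}(j))$ is $O(1)$ on $S$ by \eqref{eq:upper}, and at most $O(\Lambda)$ on $C_+$ by Lemma~\ref{lem:mass}. So $D_{k_1}\lesssim h\Lambda$, by \eqref{eq:KL} and \eqref{eq:upper}. By \eqref{eq:drop} there is $k_3\lesssim\Lambda/h$ with $D_{k_3}\le h$, and then $D_{k_3+i}\le he^{-a_2hi}$ for all $i\ge0$. Now \eqref{eq:sum} gives
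\begin{equation*}
 \|\delta_{k_3+i+k_1}\|^2\lesssim D_{k_3+i}/k_1\le h^2e^{-a_2hi}.
\end{equation*}
With $\log^+=\max\{\log,0\}$, it follows that for every $\eps>0$,
\begin{equation}\label{eq:time}
 k_\beta(p_0,\eps)\lesssim\frac{\Lambda(1/h)+\log^+(h/\eps)}h.
\end{equation}

\emph{Step 4: the two regimes.} Let $M$ be a large constant, $\eps$ small, and $k=k_\beta(p_0,\eps)$.

Suppose $h\le\eps/M$. Then \eqref{eq:upper} gives $k\lesssim1/\eps$. In turn $hk\lesssim1$, so \eqref{eq:lower} gives $k\gtrsim1/\eps$.

Suppose $h\ge M\eps$. The upper bound is \eqref{eq:time}. By \eqref{eq:lower}, $M_1hk\ge\log(a_1h/\eps)$, so
\begin{equation}\label{eq:tail}
 hk\gtrsim\log(h/\eps)\ge1.
\end{equation}
This suffices if $\Lambda$ is the constant $1$. Otherwise pick $j\in C_+$ with $\Lambda_j=\Lambda$. Since $\|\delta_k\|<\eps\le a_0h/2$, we have $p_k(j)\ge a_0h/2$. With \eqref{eq:tail}, this shows that the left side of \eqref{eq:mass} is bounded above. Therefore
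\begin{equation*}
 \Lambda(1/h)\lesssim\Lambda(k)\lesssim\varphi_j(k)\lesssim1+kh\lesssim kh.
\end{equation*}
Adding \eqref{eq:tail} proves \eqref{eq:regimes}.

\emph{Step 5: the peak.} Taking $h=M\eps$ gives the lower bound in \eqref{eq:peak}. For the upper bound, the range $h\le\eps/M$ is covered by \eqref{eq:regimes}. For $h>\eps/M$ use \eqref{eq:time}, together with $\Lambda(1/h)/h\le M\Lambda(M/\eps)/\eps$ and $\log^+(h/\eps)/h\le1/\eps$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

\begin{IEEEproof}
At $p=\mathbf e_0$ we have $c_j(p)=\mathbb E[\kappa_j^\beta]$, which equals $1$ for all $j$ when $\beta=1$. So $\bar p=\mathbf e_0$, $S=\{0\}$, $C=\{1,2\}$, and $\bar H_{ij}=\mathbb E[\kappa_i\kappa_j]$. The Schur complement of $\bar H_{00}$ is the covariance matrix of $(\kappa_1,\kappa_2)$,
\begin{equation*}
 G=\begin{pmatrix}\alpha^2&\alpha/2\\ \alpha/2&9/16\end{pmatrix},\qquad\det G=\frac{5\alpha^2}{16}>0.
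\end{equation*}
Thus $K$ has full column rank near $\beta=1$, which gives regularity and uniqueness.

Since $\partial c/\partial p=-\bar H$ is invertible, the equations $c_j(p)=1$, $j=0,1,2$, define a smooth curve $p(\beta)\in\mathbb R^3$ through $\mathbf e_0$. Its coordinates sum to $\sum_jp(j)c_j(p)=1$. Let $b(\alpha)=\mathbb E[\kappa_1\log\kappa_1]>0$. At $(\mathbf e_0,1)$ we have $\partial c/\partial\beta=(0,b(\alpha),2b(\frac12))$, so
\begin{equation*}
 p'(1)|_C=G^{-1}\big(b(\alpha),\,2b(\tfrac12)\big)^\intercal.
\end{equation*}
For $\alpha=\frac12$ this equals $b(\frac12)(\frac45,\frac{16}5)^\intercal$, so both entries are positive for $\alpha$ near $\frac12$. Hence, for $\beta$ slightly above $1$, $p(\beta)$ is the solution and $p_\beta(1),p_\beta(2)\asymp h$. It follows that $\gamma=\lambda_0\asymp h$ and $C_+=C$.

Eliminating $v_0$ from \eqref{eq:QP}, we see that $u_C$ minimizes $\frac12v^\intercal Gv-v_1-v_2$ over $v\ge0$, and that $(\bar Hu)_C=Gu_C$. If $\frac12<\alpha<1$, then
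\begin{equation*}
 u_C=\frac{16}{5\alpha^2}\Big(\frac9{16}-\frac\alpha2,\ \alpha^2-\frac\alpha2\Big)^\intercal
\end{equation*}
has positive entries. If $\alpha\le\frac12$, then $u_C=(\alpha^{-2},0)^\intercal$ and $(\bar Hu)_2=1/(2\alpha)$. This equals $1$ for $\alpha=\frac12$ and exceeds $1$ for $\alpha<\frac12$, giving the three values of $\Lambda$.

Finally, let $\alpha<\frac12$. Given a large $k$, take $\eps=a(\log k)/k$ and $h=M\eps$, with $M$ from Theorem~\ref{thm:three}. If the constant $a>0$ is small, \eqref{eq:regimes} gives $k_\beta(p_0,\eps)>k$. So $\|\delta_k\|\ge a(\log k)/k$ at this $\beta$, and $g_k\gtrsim(\log k)^2/k^2$ by Lemma~\ref{lem:near}(a).
\end{IEEEproof}

\end{document}
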